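\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\PP}{\mathcal{P}_{K,L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{On the Role of the Dimension in the Estimation of Differential Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study confidence bounds for the differential entropy of an $L$-Lipschitz density supported on $[0,1]^K$, $K\ge2$, based on $N$ samples. We prove upper and lower bounds whose constants depend on none of these parameters. For large $N$ the bounds match, and the optimal width of a confidence interval is, up to a universal factor,
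\[
K^3\,L^{\frac{K}{K+1}}\,N^{-\frac1{K+1}}\,(\log N)^{-\frac{2K+1}{K+1}} .
\]
We also show that this formula does not describe the high-dimensional regime. There, a different estimator reduces the sample size required by the known histogram bound by a factor that is superexponential in $K$. The lower bound uses overlapping perturbations, which occur exponentially rarely and correct the high moments of a prior.

\section{Introduction}

A confidence bound for differential entropy is informative in high dimension only if its dependence on the dimension is known. Pichler, Piantanida, and Koliander~\cite{PPK} obtained such a bound for the family $\PP$ of probability density functions (pdfs) that are supported on $\XX:=[0,1]^K$ and $L$-Lipschitz on $\RR^K$ with respect to the $\ell_1$-norm $\|\cdot\|$. By \cite[Th.~3]{PPK}, a histogram of $N$ i.i.d.\ samples with $M$ bins per axis estimates $h(p):=-\int p\log p$ with error at most
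\begin{equation}\label{eq:ppk}
\frac{LK}{2M}\log(M\eta)+\sqrt{\frac2N\log\frac2\delta}\,\log N+\log\Big(1+\frac{M^K-1}{N}\Big)
\end{equation}
with probability greater than $1-\delta$. Here $\eta=K^{-1}(2(K+1)!/L)^{1/(K+1)}$, and $M\eta$ has to exceed a constant close to $8.3$. We ask what the best possible bound of this kind is, jointly in $K$, $L$, and $N$.

Throughout, $K\ge2$, logarithms are natural, and $\phi(x):=x\log x$. The letters $c$ and $C$ denote positive \emph{universal} constants, which may change from line to line. Likewise, ``$M$ large'' means that $M$ exceeds a universal constant. Every $p\in\PP$ satisfies $p(x)\le L\operatorname{dist}(x,\XX^{\mathrm c})\le L/2$. Thus $-\log L\le h(p)\le0$, and $\PP$ is empty unless $L\ge2(K+1)$.

\subsection{Our Contribution}

Let $M$ be determined by $M^{K+1}\log M=NL$.
\begin{itemize}
\item In Section~\ref{sec:lower} (Theorem~\ref{thm:lower}), we show that for $L\ge32K$ and $M\ge CL\log L$ no estimator can guarantee an error below
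\[
c\,\frac LM\min\Big\{\frac{K}{\log^2M},\ \frac1{\log^{3/2}M}\Big\}.
\]
\item In Section~\ref{sec:upper} (Theorem~\ref{thm:upper}), we improve \eqref{eq:ppk} to
\[
C\,\frac LM\min\Big\{\frac{K}{\log^2M},\ \frac{\log\log M}{\log M}\Big\}.
\]
Unlike \eqref{eq:ppk}, the second term of the minimum carries no factor $K$.
\item In Section~\ref{sec:width} (Corollary~\ref{cor:width}), we conclude that the optimal width is of order $KL/(M\log^2M)$ whenever $\log M\ge K^2$. In particular, the constant in the minimax rate is of exact order $K^3$.
\end{itemize}

\subsection{Previous Work}

Apart from \cite{PPK}, the closest work is that of Han, Jiao, Weissman, and Wu~\cite{HJWW}. They find the minimax rate when smoothness is measured in $L_q$, $2\le q<\infty$. For Lipschitz pdfs, with $K\ge2$ and a large $L$ fixed, their results place the root mean square risk between the orders
\[
N^{-\frac1{K+1}}(\log N)^{-\frac{2K+1}{K+1}}\qquad\text{and}\qquad(N\log N)^{-\frac1{K+1}},
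\]
with constants that depend on $K$ in an unspecified way. Jiao, Gao, and Han~\cite{JGH} show that the nearest neighbor estimator comes within logarithmic factors of these rates on the torus, and they conjecture that the second rate is the true one. For $\PP$, our results show in passing that the first is attained. A confidence bound for a kernel estimator on $\PP$ is given in \cite{KNIFE}. Estimation of the density itself in growing dimension is studied in \cite{McD}.

We use polynomial approximation for the upper bound and its dual, moment matching, for the lower bound. This method goes back to \cite{LNS,CL}. It was applied to Shannon entropy in \cite{WY,JVHW} and to differential entropy in \cite{HJWW}. Truncated multiresolution expansions of polynomial functionals appear in \cite{KP,RLTV}; we need them for growing degree. Other borrowed ideas are credited where they occur.

\section{The Nonexistence of Short Confidence Intervals}\label{sec:lower}

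An estimator $\hat h$ is a measurable function of $N$ i.i.d.\ samples from $p$.

\begin{theorem}\label{thm:lower}
There is a universal constant $C_0$ with the following property. Let $L\ge32K$, $M\ge C_0L\log L$, and $N\le C_0^{-K}M^{K+1}(\log M)/L$. For every estimator $\hat h$ there is a $p\in\PP$ with
\[
\Prob_p\Big\{|\hat h-h(p)|>\frac{L}{C_0M}\cdot\frac{\min\{K,\sqrt{\log M}\}}{\log^2M}\Big\}>\frac14 .
\]
\end{theorem}

\begin{remark}
An $L$-Lipschitz bump that vanishes outside a cube of side $1/M$ has mean height at most $L/(2(K+1)M)$. To reach the effective height $KL/M$, we use two kinds of bumps. Low, disjoint bumps create the difference in entropy, but match too few moments. Tall, overlapping bumps correct the remaining moments. They occupy an exponentially larger volume, which is affordable because they are exponentially rare.
\end{remark}

The amplitudes $(u,v)$ of the two bumps will lie in
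\[
\Omega:=\{(u,v):\ |u|\le1,\ 0\le v\le1,\ u+Av\ge0\}.
\]
We use Bernstein's inequality: a polynomial of degree $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $R^n$ on and inside the ellipse with foci $\pm1$ whose semi-axes sum to $R$.

\begin{lemma}\label{lem:marks}
Let $n\in\mathbb N$ and $1\le A\le\sqrt n$. There are probability measures $\mu_0,\mu_1$ on $[0,1]\times\{0\}$ and $\nu_0,\nu_1$ on $\Omega$, and a number $0\le\theta\le e^{-2n/A}$, such that
\[
\int\phi(u)\,d(\mu_1-\mu_0)\ge\frac{A}{900\,n^2}
\]
and the two measures $\pi_i:=(1-\theta)\mu_i+\theta\nu_i$ agree on all polynomials in $(u,v)$ of degree at most $n$.
\end{lemma}

\begin{proof}
Let $d:=\lceil4n/A\rceil\le5n/A$. Suppose that a polynomial $P$ of degree at most $d$ is within $\eps$ of $\phi$ on $[0,1]$. Then $P(2x)-2P(x)-2x\log2$ is bounded by $3\eps$ on $[0,\frac12]$ and has derivative $-2\log2$ at zero. Markov's inequality for polynomials gives $2\log2\le12d^2\eps$, so $\eps\ge1/(9d^2)$. By scaling, the error of best approximation on $[0,\frac1{8A}]$ is at least $1/(72Ad^2)$. By duality (see, e.g., \cite[App.~E]{WY}), there are probability measures $\mu_0,\mu_1$ on this interval that share their first $d$ moments and satisfy $\int\phi\,d(\mu_1-\mu_0)\ge1/(36Ad^2)\ge A/(900n^2)$.

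Now let $P(u,v)$ have degree at most $n$, with $|P|\le1$ on $\Omega$. For $\zeta\in\mathbb C$ with $|\zeta|\le\frac1{2A}$, consider the parabola
\[
u(\tau):=\operatorname{Re}\zeta+A\tau\operatorname{Im}\zeta,\qquad v(\tau):=\tfrac12(\tau^2+A^{-2}).
\]
For $\tau\in[-1,1]$ we have $0\le v\le1$ and, by Cauchy--Schwarz,
\[
|u|\le\tfrac12\sqrt{\tau^2+A^{-2}}\le\min\{1,Av\}.
\]
Hence $(u(\tau),v(\tau))\in\Omega$. At $\tau=\mathrm i/A$ the parabola passes through $(\zeta,0)$. Bernstein's inequality, applied in $\tau$ with degree $2n$, yields
\[
|P(\zeta,0)|\le\big(A^{-1}+\sqrt{1+A^{-2}}\big)^{2n}\le e^{2n/A}.
\]
By Cauchy's estimate, the coefficient of $u^j$ in $P(u,0)$ has modulus at most $e^{2n/A}(2A)^j$. Therefore,
\[
\Big|\int P\,d(\mu_1-\mu_0)\Big|\le2e^{2n/A}\sum_{j>d}4^{-j}\le e^{-2n/A}.
\]
By the Hahn--Banach and Riesz theorems, this functional of $P$ is represented by a signed measure on $\Omega$ of total variation at most $e^{-2n/A}$. That measure has total mass zero, so it equals $t(\nu_0-\nu_1)$ with probability measures $\nu_i$ and $0\le t\le e^{-2n/A}$. Take $\theta:=t/(1+t)$.
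\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $k:=\log M$, $n:=\lceil k\rceil$, and $A:=\min\{K,\sqrt k\}$. By the choice of $C_0$, $M$ is large. Since samples can be ignored, we may take $N$ to be the largest admissible integer, which is large as well. An $\ell_1$-ball of radius $tK$ has volume $t^KW$, where $1\le W:=(2K)^K/K!\le(2e)^K$.

\emph{Step 1: a random Lipschitz function.}
Draw centers $z\in\RR^K$ from a Poisson process of intensity $1/W$, and define the $1$-Lipschitz functions
\begin{align*}
\psi_z(y)&:=\min\Big\{1,\ (K-\|y-z\|)_+,\ \min_{z'\ne z}(\|y-z'\|-K)_+\Big\},\\
\chi_z(y)&:=\min\{A,\ (K+A-\|y-z\|)_+\}.
\end{align*}
The sets $\{\psi_z>0\}$ are disjoint, and $\chi_z=A$ on $\{\psi_z>0\}$. Under hypothesis $i\in\{0,1\}$, attach independent marks $(U_z,V_z)\sim\pi_i$ to the centers and set
\begin{equation}\label{eq:field}
g(y):=\sum_zU_z\psi_z(y)+\E_S\Big[\max_{z\in S}\chi_z(y)\Big].
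\end{equation}
Here $S$ contains each $z$ independently with probability $V_z$, the expectation is over $S$ only, and an empty maximum is zero.\footnote{Cutting cells out of random balls is borrowed from random metric partitions~\cite{CCGGP}. The second term of \eqref{eq:field} is the multilinear extension~\cite{Owen} of the maximum.}

The first term of \eqref{eq:field} is $2$-Lipschitz, and the second is $1$-Lipschitz however many bumps overlap. Where $\psi_z>0$, the second term is at least $AV_z\ge-U_z\psi_z$. Hence $0\le g\le A+1$. Moreover, $g(y)$ depends only on the marked centers within distance $K+A\le2K$ of $y$, and it is \emph{affine in each mark}. In particular, $\E_0g(y)=\E_1g(y)$.

\emph{Step 2: the mean of $\phi(g)$.}
Generate each mark by drawing from $\mu_i$ and, with probability $\theta$, replacing the result by a draw from $\nu_i$. The probability of a replacement within distance $K+A$ of $y$ is at most
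\[
\theta(1+A/K)^K\le e^{A-2n/A}\le e^{-\sqrt n}.
\]
Without replacements, $\phi(g)=\sum_z\big(\psi_z\phi(U_z)+U_z\phi(\psi_z)\big)$, and $\mu_0,\mu_1$ have the same mean. We have $\sum_z\psi_z(y)=1$ if exactly one center lies within distance $K+1$ of $y$ and this center lies within distance $K-1$. That event has probability $(1-\frac1K)^K\exp(-(1+\frac1K)^K)\ge e^{-e}/4$. Since $|\phi(g)|\le4n$, Lemma~\ref{lem:marks} gives
\begin{equation}\label{eq:gap}
\E_1\phi(g(y))-\E_0\phi(g(y))\ge\frac{e^{-e}A}{3600\,n^2}-Cne^{-\sqrt n}\ge\frac{cA}{k^2}.
\end{equation}

\emph{Step 3: random pdfs.}
Let $Q:=[0,\frac12]\times[0,1]^{K-1}$ and $\omega(x):=\min\{1,8K\operatorname{dist}(x,Q^{\mathrm c})\}$. Then $\int\omega\ge(\frac12-\frac1{4K})(1-\frac1{4K})^{K-1}\ge\frac14$. Let $q$ be the translate of $\omega/\int\omega$ to the other half of $\XX$. It is $32K$-Lipschitz and at most $4$. Define
\[
s:=\frac L{4M},\qquad f(x):=s\,\omega(x)g(Mx),\qquad p:=\frac{f+q}{1+\int f}.
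\]
From $M\ge L\log L$ we get $L(A+1)\le Lk\le2M$. Thus $0\le f\le1$, and $f$ has Lipschitz constant at most $s(3M+8K(A+1))\le L$. As $f+q=\max\{f,q\}$, we have $p\in\PP$. Furthermore,
\[
h(p)=H\Big(\int f,\int\phi(f)\Big),\qquad H(a,b):=\log(1+a)-\frac{b+\int\phi(q)}{1+a}.
\]
On $[0,1]\times[-1,0]$, the function $H$ is $C$-Lipschitz and $\partial_bH\le-\frac12$.

Let $h_i:=H(\E_i\int f,\E_i\int\phi(f))$. The first argument does not depend on $i$, and $\phi(f)=s\omega\phi(g)+g\phi(s\omega)$. Hence \eqref{eq:gap} implies $h_0-h_1\ge\gamma:=csA/k^2$.

Both $f$ and $|\phi(f)|$ are at most $2sk^2$, and $f(x)$, $f(x')$ are independent when $\|x-x'\|>4K/M$. So $\int f$ and $\int\phi(f)$ have standard deviations at most
\[
2sk^2(8e/M)^{K/2}\le Csk^2/M .
\]
By Chebyshev's inequality, $|h(p)-h_i|\le\gamma/4$ with probability at least $0.99$ under hypothesis $i$.

\emph{Step 4: the hypotheses cannot be distinguished.}
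Suppose that we observe a Poisson process of intensity $2N(f+q)$. Its part outside $Q$ carries no information. Its part in $Q$ can be generated from a Poisson process of candidates with constant intensity $2Ns(A+1)$, by keeping a candidate $x$ with probability $\omega(x)g(Mx)/(A+1)$.

Condition on the centers and the candidates, whose joint law does not depend on $i$. Let $n_z$ count the candidates with $\|Mx-z\|\le2K$. The probability of keeping any given subset of the candidates is a polynomial in finitely many marks, of degree at most $n_z$ in $(U_z,V_z)$. If $n_z\le n$ for all $z$, its mean is the same under both hypotheses, by Lemma~\ref{lem:marks}.

Given the centers, $n_z$ is Poisson with mean at most
\[
m:=2Ns(A+1)(4e/M)^K\le(K+1)(4e/C_0)^Kn\le e^{-2K-1}n,
\]
provided that $C_0$ is large. Thus $\Prob\{n_z>n\}\le(em/n)^n\le M^{-2K}$. Only centers in $[-2K,M+2K]^K$ matter, and their expected number is at most $(2M)^K$. The two laws of the observation are therefore within total variation distance $(2/M)^K\le0.01$.

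With probability at least $0.99$ we observe $N$ or more points, and given $p$ they are i.i.d.\ with pdf $p$. If some estimator had error at most $\gamma/5$ with probability at least $3/4$ throughout $\PP$, comparing it with $(h_0+h_1)/2$ would give a test with both error probabilities at most $0.27$. This contradicts the bound on the total variation distance.
\end{proof}

\section{Confidence Bounds for Lipschitz Densities}\label{sec:upper}

Let $D(x,r):=x\log(x/r)-x+r$, so that $0\le D(x,r)\le(x-r)^2/r$. For a function $\bar r$ on $\XX$, bounded away from zero and infinity,
\begin{equation}\label{eq:split}
h(p)=-\int_\XX p\log\bar r+\int_\XX\bar r-1-\int_\XX D(p,\bar r).
\end{equation}
Our estimator takes for $\bar r$ a rough estimate of $p$. It replaces the first integral by a sample mean, and it treats the last integral by polynomial approximation in each of the $M^K$ histogram bins.

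\begin{theorem}\label{thm:upper}
There is a universal constant $C_1$ with the following property. Let $L\ge2(K+1)$, let $M\ge3$ be an integer, and let $N\ge C_1^KM^{K+1}(\log M)/L$. There is an estimator $\hat h$ such that, for every $p\in\PP$, with probability at least $1-\exp(-M^{K/8})$,
\begin{equation}\label{eq:main}
|\hat h-h(p)|\le C_1\frac LM\min\Big\{\frac K{\log^2M},\ \frac{\log\log M}{\log M}\Big\}.
\end{equation}
\end{theorem}

Appendix~\ref{app} contains the construction and the proof.

\begin{remark}
The two terms in \eqref{eq:main} come from different estimators. Within a bin, $p$ varies by up to $KL/M$, and approximation of degree $n\asymp\log M$ over this range gives the first term. For the second, we show that $C^K$ Fourier coefficients per bin determine $p$ up to a residual with exponential tails at scale $L/M$. A range of order $nL/M$ then suffices, whatever the dimension.
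\end{remark}

\begin{remark}
To certify an accuracy $\eps\le1$, the bound \eqref{eq:ppk} needs $M\ge KL/\eps$ and hence $N\ge\frac1{2\eps}(KL/\eps)^K$. With $\ell:=\log(L/\eps)$, Theorem~\ref{thm:upper} shows that
\[
N\ge\frac{\log\ell}{\eps}\Big(\frac{CL\log\ell}{\eps\,\ell}\Big)^K
\]
is sufficient. For fixed $\eps$ and $L$ proportional to $K$, this lowers the requirement from $K^{(2+o(1))K}$ to $K^{(1+o(1))K}$ samples.
\end{remark}

\section{The Optimal Width}\label{sec:width}

Let $\eps^*=\eps^*(K,L,N,\delta)$ be the infimum of all $\eps$ for which some estimator satisfies $\Prob_p\{|\hat h-h(p)|>\eps\}\le\delta$ for every $p\in\PP$.

\begin{corollary}\label{cor:width}
Let $L\ge32K$, let $M$ solve $M^{K+1}\log M=NL$, and put $k:=\log M$. If $M\ge CL\log L$ and $\exp(-M^{K/10})\le\delta\le\frac14$, then
\begin{equation}\label{eq:width}
c\,\frac LM\cdot\frac{\min\{K,\sqrt k\}}{k^2}\le\eps^*\le C\,\frac LM\cdot\frac{\min\{K,k\log k\}}{k^2}.
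\end{equation}
In particular, for all $K\ge2$, $L\ge32K$, $\delta\in(0,\frac14]$, and $N\ge N_0(K,L,\delta)$,
\begin{equation}\label{eq:cube}
cK^3\le\frac{\eps^*}{L^{\frac K{K+1}}N^{-\frac1{K+1}}(\log N)^{-\frac{2K+1}{K+1}}}\le CK^3 .
\end{equation}
\end{corollary}

\begin{proof}
For \eqref{eq:width}, apply Theorem~\ref{thm:lower} with $C_0M$ and Theorem~\ref{thm:upper} with $\lfloor M/C_1\rfloor$ in place of $M$. Once $k\ge K^2$, both sides are of order
\[
\frac{KL}{Mk^2}=KL^{\frac K{K+1}}N^{-\frac1{K+1}}k^{-\frac{2K+1}{K+1}}.
\]
Finally, $k\sim(\log N)/(K+1)$ as $N\to\infty$, and $(K+1)^{\frac{2K+1}{K+1}}$ lies between $cK^2$ and $CK^2$.
\end{proof}

\begin{remark}
For $K\ge\sqrt k$, \eqref{eq:width} places $\eps^*M/L$ between $ck^{-3/2}$ and $Ck^{-1}\log k$. Thus the factor $k^{-2}$ of fixed dimension cannot be achieved with a universal constant. On the other hand, $K/k^2$ is of too large an order when $K\gg k\log k$.
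\end{remark}

\section{Discussion and Perspectives}

We determined the optimal confidence bound on $\PP$ up to a universal factor when $\log M\ge K^2$, under the conditions of Corollary~\ref{cor:width}. For larger $K$ our bounds do not match: they differ by a factor of at most $C\sqrt{\log M}\log\log M$, and the exact order remains open. Bumps of intermediate widths might improve the lower bound, if they can be superposed without violating the Lipschitz condition.

We did not evaluate the universal constants or consider computational cost. The bound \eqref{eq:ppk} is fully numerical, and it also covers $K=1$ and arbitrarily small $\delta$. It would be useful to find a simple estimator that attains \eqref{eq:main} with moderate constants.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app}

Put $k:=\log M$ and $\beta:=\min\{K,k\log k\}/k^2$. If $M$ is below a universal constant, or if $L>M^{3/2}$, then $C_1L\beta/M\ge\log L$ and $\hat h=0$ suffices. We therefore assume that $M$ is large and $K\le L\le M^{3/2}$. Then $k^{-2}\le\beta\le1$.

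The following lemma treats a single, rescaled bin. In it, $\lambda:=C_2^Kk$ with a large universal constant $C_2$.

\begin{lemma}\label{lem:bin}
Let $g\colon\XX\to[0,M]$ be an unknown $1$-Lipschitz function. Let $\Xi_0,\dots,\Xi_{\lfloor k\rfloor}$ be independent Poisson processes, where $\Xi_0$ has intensity $\lambda g$ and the others have intensity $g$. One can compute a function $r\colon\XX\to[1,3M+K]$ from $\Xi_0$, and a statistic $T$ from all the processes, such that $\Psi:=\int_\XX D(g,r)$ satisfies
\[
\big|\E[T\mid\Xi_0]-\Psi\big|\le C\beta,\qquad\E[T^2\mid\Xi_0]\le M^{K/5}
\]
on a $\Xi_0$-measurable event $\GG$ with $\Prob(\GG^{\mathrm c})\le M^{-2K}$.
\end{lemma}

We first deduce the theorem. In the bin with lower corner $z$, the function $g_z(y):=\frac MLp(z+y/M)$ satisfies the assumptions of Lemma~\ref{lem:bin}. From the first half of the data, take a Poisson number of samples with mean $2\lambda M^{K+1}/L\le N/8$. The probability that the data do not suffice is at most $e^{-N/8}$; we count this as a failure and otherwise argue as if the supply were unlimited. The rescaled bins contain independent Poisson processes of intensities $2\lambda g_z$. Random splitting provides the processes of the lemma, and thus $r_z$, $T_z$, and $\Psi_z$.

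Since $D(g,r)\le M\log M+r$, we always have $0\le\Psi_z\le B:=M^{3K/4}$. Let $\bar T_z$ be $T_z$ clipped to $[-2B,2B]$, and let $Z_z:=\bar T_z-\Psi_z$. Then
\[
|Z_z|\le\min\{3B,|T_z-\Psi_z|\},\qquad|\bar T_z-T_z|\le(T_z-\Psi_z)^2/B .
\]
Considering $\GG$ and $\GG^{\mathrm c}$ separately gives $|\E Z_z|\le C\beta$ and $\E Z_z^2\le M^{K/4}$. The $Z_z$ are independent, so Bernstein's concentration inequality yields
\[
\Prob\Big\{\Big|M^{-K}\sum_z(Z_z-\E Z_z)\Big|>\beta\Big\}\le2\exp\Big(-\frac{M^{K/4}}{6k^4}\Big).
\]

Define $\bar r(z+y/M):=\frac LMr_z(y)$. By homogeneity, $\int D(p,\bar r)=\frac LMM^{-K}\sum_z\Psi_z$. With the remaining samples $X_1,\dots,X_{N'}$, $N'\ge N/3$, set
\[
\hat h:=-\frac1{N'}\sum_{i=1}^{N'}\log\bar r(X_i)+\int_\XX\bar r-1-\frac LMM^{-K}\sum_z\bar T_z .
\]
The values of $\log\bar r$ lie in an interval of length $2k$. By Hoeffding's inequality, the sample mean differs from $\int p\log\bar r$ by more than $L\beta/M$ with probability at most $2\exp(-M^{K-1}/(6k^6))$.

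As $N\ge M^{K-1/2}$, the three failure probabilities sum to at most $\frac12\exp(-M^{K/8})$. Outside the failure events, \eqref{eq:split} gives \eqref{eq:main}. To remove the auxiliary randomization, replace $\hat h$ by its conditional median given the data. This at most doubles the failure probability, and the theorem follows.

It remains to prove Lemma~\ref{lem:bin}. We need one lemma on approximation and two on Fourier series.

\begin{lemma}\label{lem:poly}
Let $b\ge0$, $A>0$, $n\ge3$, $r:=b+A$, and $\rho:=A^2/r$. There is a polynomial $P_b(t)=\sum_{j=0}^na_jt^j$ with $|a_j|\le C\rho\,6^n$ and
\[
\Big|D(x,r)-P_b\Big(\frac{x-b}A\Big)\Big|\le\frac{C\rho}{n^2}\qquad\text{for all }x\ge0\text{ with }|x-b|\le A .
\]
\end{lemma}

\begin{proof}
By \cite[Ths.~2.1.1 and 7.2.1]{DT}, if $f$ is continuous on $[x_0,x_1]$ and twice continuously differentiable in the interior, its error of best uniform approximation of degree $n\ge3$ is at most
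\[
Cn^{-2}\sup_x\,(x-x_0)(x_1-x)|f''(x)|.
\]
Take $f=D(\cdot,r)$, $x_0=(b-A)_+$, and $x_1=r$. Then $f''(x)=1/x$ and $(x-x_0)/x\le(r-x_0)/r\le2A/r$, so the supremum is at most $4\rho$. Let $P_b$ be the best approximant, which is unique and continuous in the parameters. Since $0\le f\le4\rho$, we have $|P_b|\le C\rho$ on $[0,1]$. Bernstein's inequality gives $|P_b|\le C\rho(3+\sqrt8)^n$ on the complex unit disc, and Cauchy's estimate bounds the $a_j$.
\end{proof}

Let $\TT:=(\RR/2\mathbb Z)^K$ carry the uniform probability measure, with norms $\|\cdot\|_q$ and characters $e^{\mathrm i\pi\xi\cdot y}$, $\xi\in\mathbb Z^K$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For $F\ge1$, let $\Pi_F$ be the orthogonal projection onto the frequencies $|\xi|\le F\sqrt K$. By comparison with the volume of a ball of radius $(F+\frac12)\sqrt K$, there are at most $(7F)^K$ of them. Parseval's identity gives
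\begin{equation}\label{eq:parseval}
\|f-\Pi_Ff\|_2\le(\pi F\sqrt K)^{-m}\|\nabla^mf\|_2,\qquad m\ge1 .
\end{equation}

The next lemma is a dimension-free relative of Bohr's inequality for functions without low frequencies. Its last step is the usual passage from a Poincar\'e inequality to exponential tails~\cite{GM}.

\begin{lemma}\label{lem:tail}
Let $w\colon\TT\to\RR$ be Lipschitz with $|\nabla w|\le2\sqrt K$ a.e.\ and $\|\Pi_3w\|_\infty\le1$. Then $\|w\|_{2n}\le8n$ for every integer $n\ge1$.
\end{lemma}

\begin{proof}
Let $\Lambda<\infty$ be the norm of the operator $f\mapsto w\Pi_1f$ on $L_2$. Take $f=\Pi_1f$ with $\|f\|_2=1$. Then $\Pi_2(wf)=\Pi_2((\Pi_3w)f)$ has norm at most $1$. Every partial derivative of $f$ also lies in the range of $\Pi_1$, so
\[
\|\nabla(wf)\|_2\le2\sqrt K+\Lambda\|\nabla f\|_2\le(2+\pi\Lambda)\sqrt K .
\]
Now \eqref{eq:parseval} with $F=2$ gives $\Lambda\le1+\frac1\pi+\frac\Lambda2$, whence $\Lambda\le3$.

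Let $u:=(|w|-6)_+$ and $j\ge1$. The adjoint operator $f\mapsto\Pi_1(wf)$ has norm $\Lambda$ as well, so $\|\Pi_1u^j\|_2\le3\|u^j/w\|_2\le\frac12\|u^j\|_2$. Consequently,
\[
\|u^j\|_2\le2\|u^j-\Pi_1u^j\|_2\le\frac{2\|\nabla u^j\|_2}{\pi\sqrt K}\le2j\|u^{j-1}\|_2 ,
\]
where $u^0:=1$. By induction, $\|u^n\|_2\le2^nn!$. Thus $\|w\|_{2n}\le6+2n$.
\end{proof}

\begin{lemma}\label{lem:powers}
Let $g\colon\TT\to[0,M]$ be measurable, $\sigma:=k^{-2}K^{-1/2}$, and $\tilde g(y):=\E g(y+\sigma G)$, where $G$ is standard Gaussian on $\RR^K$. With $F:=k^5$, define $f_0:=1$ and $f_j:=\Pi_F(\tilde gf_{j-1})$. Then $\|f_j-\tilde g^j\|_2\le jM^{j-k}$ for $0\le j\le k$.
\end{lemma}

\begin{proof}
For a multi-index $\alpha$ of order $m$, we have $\sigma^m\partial^\alpha\tilde g(y)=\E[g(y+\sigma G)H_\alpha(G)]$, where the Hermite polynomials $H_\alpha$ are orthogonal and $\E H_\alpha(G)^2=\alpha!$. Bessel's inequality gives
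\[
|\nabla^m\tilde g|^2=\sum_\alpha\frac{m!}{\alpha!}(\partial^\alpha\tilde g)^2\le M^2m!\,\sigma^{-2m}.
\]
By Leibniz's rule, $\nabla^m(\tilde g^j)$ is a sum of $j^m$ tensors. Up to a permutation of indices, each has the form $\bigotimes_{l=1}^j\nabla^{m_l}\tilde g$ with $\sum_lm_l=m$, and so has norm at most $M^j\sqrt{m!}\,\sigma^{-m}$. With $m=\lceil k^2\rceil$, \eqref{eq:parseval} yields
\[
\|\tilde g^j-\Pi_F\tilde g^j\|_2\le M^j\Big(\frac{j\sqrt m\,k^2}{\pi k^5}\Big)^m\le M^je^{-k^2}=M^{j-k}.
\]
Hence $\|f_j-\tilde g^j\|_2\le M\|f_{j-1}-\tilde g^{j-1}\|_2+M^{j-k}$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bin}]
The first construction below has bias at most $CK/k^2$ for every $K$. The second has bias at most $C(\log k)/k$ for $K\ge k$. Together they give $C\beta$.

\medskip
\emph{First construction.}
Let $g_i$ be the function obtained by averaging $g$ over the dyadic cubes of side $2^{-i}$. Then $|g-g_i|\le K2^{-i-1}$, and $g_0$ is a constant. Let $Y$ be the number of points of $\Xi_0$, and set
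\[
b:=\min\{Y/\lambda,M\},\qquad A:=2\sqrt b+K,\qquad r:=b+A .
\]
Let $\GG:=\{|\sqrt b-\sqrt{g_0}|\le1\}$. The Poisson Chernoff bound and the inequality $D(x,x')\ge(\sqrt x-\sqrt{x'})^2$ give $\Prob(\GG^{\mathrm c})\le2e^{-\lambda}\le M^{-2K}$.

Condition on $\Xi_0$ and assume that $\GG$ occurs. Then
\[
|g-b|\le\frac K2+2\sqrt b+1\le A,\qquad g\le r\le A^2,\qquad\rho=\frac{A^2}r\le\frac{8b+2K^2}{b+K}\le6K .
\]
Put $w_0:=(g_0-b)/A$ and $w_i:=(g_i-g_{i-1})/A$ for $i\ge1$. Then $|w_i|\le2^{-i}$ and $\sum_iw_i=(g-b)/A$.

The histogram of $\Xi_l$ at level $i$ is pointwise unbiased for $g_i$, with variance $2^{iK}g_i\le2^{iK}A^2$. Substituting these histograms into the definition of $w_i$ gives unbiased estimates $\hat w_i^{(l)}(y)$, whose root mean square is at most $3\cdot2^{iK/2}$. With the coefficients of Lemma~\ref{lem:poly}, define
\[
T:=a_0+\sum_{j=1}^na_j\sum_{i_1+\dots+i_j\le12n}\ \int_\XX\prod_{l=1}^j\hat w_{i_l}^{(l)} .
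\]
By independence, the mean of $T$ is $\int P_b((g-b)/A)$, apart from the terms with $i_1+\dots+i_j>12n$. For each $j$, these satisfy
\[
\sum_{i_1+\dots+i_j>12n}\ \prod_{l=1}^j|w_{i_l}|\le2^{-6n}\Big(\sum_{i\ge0}2^{-i/2}\Big)^j\le16^{-n}.
\]
The bias is therefore at most $C\rho\,(n^{-2}+n(6/16)^n)\le CK/n^2$.

For each $j$, at most $2^{13n}$ tuples are retained. Minkowski's inequality and independence give
\[
\E[T^2\mid\Xi_0]^{1/2}\le CKn\,6^n\cdot2^{13n}\cdot3^n2^{6nK}\le e^{C_3Kn}
\]
with a universal $C_3\ge1$. The choice $n:=\lfloor k/(10C_3)\rfloor$ yields the required second moment and a bias of at most $CK/k^2$.

\medskip
\emph{Second construction.}
Assume $K\ge k$, that is, $M\le e^K$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $\TT\to[0,M]$ that are even in every coordinate. Extend $g$ to an element of $\mathcal F$ by reflection. Integrals of even functions over $\XX$ and $\TT$ coincide. The function $\tilde g$ of Lemma~\ref{lem:powers} also belongs to $\mathcal F$, and its Fourier coefficient at $\xi$ is $\int_\XX g\,e_\xi$, where
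\[
e_\xi(y):=e^{-\pi^2\sigma^2|\xi|^2/2}\prod_{i=1}^K\cos(\pi\xi_iy_i),\qquad|e_\xi|\le1 .
\]

Estimate the at most $21^K$ coefficients with $|\xi|\le3\sqrt K$ by $\lambda^{-1}\sum_{y\in\Xi_0}e_\xi(y)$. Let $\GG$ be the event that every error is at most $t:=21^{-K}/3$. Since $M\le e^K$ and $C_2$ is large, Bernstein's concentration inequality for Poisson sums gives
\[
\Prob(\GG^{\mathrm c})\le2\cdot21^K\exp\big(-\lambda t^2/(3M)\big)\le M^{-2K}.
\]
Fix a uniformly dense sequence in $\mathcal F$. Let $b$ be its first element whose coefficients at these frequencies differ from the estimates by at most $\frac12$ in total, and let $b:=0$ if there is none. Set
\[
n:=\lfloor k/(60\log k)\rfloor,\qquad A:=32n,\qquad r:=b+A .
\]
Condition on $\Xi_0$ and assume that $\GG$ occurs. Then a suitable element exists, and $w:=\tilde g-b$ satisfies the assumptions of Lemma~\ref{lem:tail}. We approximate $\Psi$ in three steps.

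First, Parseval's identity and $1-e^{-x^2/2}\le x$ give $\|g-\tilde g\|_2\le\sigma\|\nabla g\|_2\le k^{-2}$. For $0<x\le M$ we have $|\partial_xD(x,r)|=|\log(x/r)|\le3k+x^{-1/2}$. Hence
\begin{equation}\label{eq:one}
\Big|\Psi-\int D(\tilde g,r)\Big|\le\int\big(3k|g-\tilde g|+2|g-\tilde g|^{1/2}\big)\le\frac5k .
\end{equation}

Second, apply Lemma~\ref{lem:poly} pointwise with $b=b(y)$, noting that $\rho\le A$. Where $|w|\le A$, the error is at most $C/n$. Where $|w|>A$, both $D(\tilde g,r)\le4A(w/A)^2$ and $|P_b(w/A)|$ are at most $Cn^26^n|w/A|^{2n}$. Lemma~\ref{lem:tail} gives $\int|w/A|^{2n}\le16^{-n}$, so
\begin{equation}\label{eq:two}
\int\big|D(\tilde g,r)-P_b(w/A)\big|\le\frac Cn .
\end{equation}

Third, expand $P_b(w/A)=\sum_{j=0}^n\alpha_j\tilde g^j$. The functions $\alpha_j$ are determined by $b$ and satisfy $|\alpha_j|\le Cn^26^n(1+M)^n\le M^{2n}$. By Lemma~\ref{lem:powers},
\begin{equation}\label{eq:three}
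\Big|\int P_b(w/A)-\sum_{j=0}^n\int\alpha_jf_j\Big|\le n^2M^{3n-k}\le\frac1n .
\end{equation}

Finally, we estimate $f_j$ without bias. Let $\hat g_j$ be the trigonometric polynomial with coefficients $\sum_{y\in\Xi_j}e_\xi(y)$ for $|\xi|\le2F\sqrt K$. Its mean is $\Pi_{2F}\tilde g$. Define
\[
\hat f_0:=1,\qquad\hat f_j:=\Pi_F(\hat g_j\hat f_{j-1}),\qquad T:=\sum_{j=0}^n\int\alpha_j\hat f_j .
\]
Since $f_j=\Pi_F((\Pi_{2F}\tilde g)f_{j-1})$, independence gives $\E\hat f_j=f_j$. By \eqref{eq:one}--\eqref{eq:three}, the bias of $T$ is at most $C/n\le C(\log k)/k$.

The number $Y_j$ of points of $\Xi_j$ satisfies $\E Y_j^2\le4M^2$, and
\[
\|\hat f_j\|_2\le\|\hat g_j\|_\infty\|\hat f_{j-1}\|_2\le(14k^5)^KY_j\|\hat f_{j-1}\|_2 .
\]
Using $M\le e^K$ once more, we obtain for large $M$
\[
\E[T^2\mid\Xi_0]^{1/2}\le(n+1)M^{2n}\big(2M(14k^5)^K\big)^n\le k^{6Kn}\le M^{K/10}. \qedhere
\]
\end{proof}

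\end{document}
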